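# A Variance Proof of the Choice of D in K-Randomization

Claude

*Autonomous unpublished manuscript*

## 1 Outline of the proof

A collection of $N$ single bit records is randomized by flipping each bit independently with probability $0<q<1/2$, and the number of set bits in the output is observed. Theorem 4.1 of Zhilyaev and Zeber [1] says that, for each fixed observed count, the privacy ratio for clearing one record is largest when all $N$ original bits are set. Their proof gives more: the ratio is monotone in the number of set bits.

We prove this stronger statement and find all cases of equality. The argument compares three modifications of a collection: clear a bit, set a bit, or do both. Doing both leaves the distribution of the count unchanged. Averaging over the choice of bits then shows that the difference between consecutive privacy ratios is a positive multiple of a variance.

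There are no generating functions and no induction, and the only inequality needed is that a variance is nonnegative. References are for credit and comparison; no proof depends on them.

## 2 Theoretical setup

A **collection** is a vector $D=(d_1,\dots,d_N)\in\{0,1\}^N$, with $N\ge1$. A bit is **set** if it equals 1 and **clear** if it equals 0.

**Definition.** Fix a **lie probability** $0<q<1/2$ and let $p=1-q$. Randomizing $D$ produces a **synthetic collection** $Y=(Y_1,\dots,Y_N)$ of independent bits, where $Y_j=d_j$ with probability $p$ and $Y_j=1-d_j$ with probability $q$. The **observed count** is $S=Y_1+\dots+Y_N$.

This is Warner's randomized response [2]. Every output $y\in\{0,1\}^N$ has the positive probability

$$P(y\mid D)=\prod_{j:\,y_j=d_j}p\ \prod_{j:\,y_j\ne d_j}q. \tag{2.1}$$

Reordering the records does not affect the distribution of $S$, so we may write

$$a_i^m=P(S=i\mid D\text{ has }m\text{ set bits})>0,\qquad 0\le i,m\le N.$$

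## 3 Differential privacy ratio

**Definition.** Suppose $D$ has $m\ge1$ set bits and one of them is cleared. The **privacy ratio** at the observed count $i$ is

$$R_i(m)=\frac{a_i^{m-1}}{a_i^m}.$$

Once $D$ and $i$ are fixed, $E$, $\mathrm{VAR}$ and $\mathrm{COV}$ will refer to the synthetic collection generated from $D$, **conditioned on $S=i$**.

Suppose that changing $D$ to another collection $D'$ multiplies the probability of each output $y$ by $w(y)$. Summing over the outputs with $i$ set bits gives

$$\frac{P(S=i\mid D')}{P(S=i\mid D)}=\sum_{y:\ y_1+\dots+y_N=i}w(y)\,\frac{P(y\mid D)}{P(S=i\mid D)}=E(w). \tag{3.1}$$

**Remark.** This is the standard expression of a likelihood ratio as a conditional expectation. For shuffled collections differing in one record it appears in Shvets [3, Lemma 4.2]. We will also apply it to a change of two records.

## 4 Single bit case

### 4.1 Choice of D

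**Theorem 4.1.** *Let $0<q<1/2$ and $0\le i\le N$. Then*

$$R_i(1)\le R_i(2)\le\dots\le R_i(N).$$

*In particular, the collection of $N$ set bits maximizes $R_i$. The inequalities are all strict if $0<i<N$, and are all equalities if $i=0$ or $i=N$.*

*Proof.* Fix $D$ with $m$ set bits, where $0<m<N$, and put $c=p/q-q/p>0$. By (2.1), clearing a set bit $j$ multiplies the probability of an output $y$ by $u_j$, and setting a clear bit $l$ multiplies it by $v_l$, where

$$u_j=\frac pq-c\,y_j,\qquad v_l=\frac qp+c\,y_l.$$

Doing both multiplies it by $u_jv_l$. The three modified collections have $m-1$, $m+1$ and $m$ set bits, so (3.1) gives

$$E(u_j)=R_i(m),\qquad E(v_l)=\frac1{R_i(m+1)},\qquad E(u_jv_l)=1. \tag{4.1}$$

Let $X$ count the set bits of $D$ that are reported as 1. Since $S=i$, exactly $i-X$ clear bits are reported as 1. The average of $u_j$ over the $m$ set bits and the average of $v_l$ over the $N-m$ clear bits are therefore

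$$U=\frac pq-\frac{cX}{m},\qquad V=\frac qp+\frac{c\,(i-X)}{N-m}. \tag{4.2}$$

Averaging (4.1) over all pairs $(j,l)$ shows that it also holds with $U,V$ in place of $u_j,v_l$. Both $U$ and $V$ are affine in $X$, with slopes $-c/m$ and $-c/(N-m)$. Hence

$$1-\frac{R_i(m)}{R_i(m+1)}=E(UV)-E(U)E(V)=\frac{c^2}{m(N-m)}\,\mathrm{VAR}(X)\ \ge\ 0. \tag{4.3}$$

This proves $R_i(m)\le R_i(m+1)$, with equality exactly when $X$ is constant given $S=i$.

If $i=0$ or $i=N$, only one output has count $i$, so $X$ is constant. If $0<i<N$, take a set bit $j$ and a clear bit $l$. Some output with count $i$ has $y_j=1$ and $y_l=0$, and exchanging these two entries keeps the count and lowers $X$ by one. Both outputs have positive probability, so $X$ is not constant. $\square$

**Remark.** The proof in [1] displays a strict inequality for every $i$. The two exceptions above are necessary, because $R_0(m)=p/q$ and $R_N(m)=q/p$ for all $m$.

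**Remark.** The route taken in [1] has two stages. First, three generating functions are expanded to obtain

$$(a_i^m)^2-a_i^{m-1}a_i^{m+1}=(p^2-q^2)^2\,(b_{i-1}^2-b_ib_{i-2}),$$

where $b$ is the distribution of the count with one set and one clear record removed. Second, $b$ is shown to be log-concave, by an induction on polynomials with nonpositive real roots.

The second stage can be replaced by Newton's inequalities, proved with Rolle's theorem in [4, Theorem 4.2]. It can also be replaced by the preservation of log-concavity under convolution, proved with the Cauchy–Binet formula in [5, Lemma 2.3]. Either replacement keeps the first stage and moves the second into a citation. The proof above needs neither stage. It uses the fact that there are only two kinds of records, so that one variable $X$ determines both averages.

**Remark.** That a fixed total and symmetry together determine a covariance is a classical device from sampling without replacement, and we have borrowed it. In the present setting it reads

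$$\mathrm{COV}(Y_j,Y_l)=-\frac{\mathrm{VAR}(X)}{m(N-m)}$$

for a set bit $j$ and a clear bit $l$. The sign of this covariance is also known from the general results of Joag-Dev and Proschan [6] on independent log-concave variables conditioned on their sum. The contribution here is to combine the device with the relation $E(u_jv_l)=1$, which gives the identity (4.3). We know of no earlier proof of the theorem along these lines.

### 4.2 Maximum and minimum of the ratio

The same computation evaluates both ends of the chain. The relation $E(U)=R_i(m)$ remains valid for $m=N$, where $X=i$. The relation $E(V)=1/R_i(m+1)$ remains valid for $m=0$, where $X=0$. Thus for every $1\le m\le N$,

$$\left(\frac{N-i}{N}\cdot\frac qp+\frac iN\cdot\frac pq\right)^{-1}=R_i(1)\ \le\ R_i(m)\ \le\ R_i(N)=\frac{N-i}{N}\cdot\frac pq+\frac iN\cdot\frac qp. \tag{4.4}$$

The value on the right is formula (4.32) of [1].

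For example, take $N=3$ and $q=1/3$, so that $c=3/2$. The values of $27\,a_i^m$ are:

| | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $m=0$ | 8 | 12 | 6 | 1 |
| $m=1$ | 4 | 12 | 9 | 2 |
| $m=2$ | 2 | 9 | 12 | 4 |
| $m=3$ | 1 | 6 | 12 | 8 |

At $i=1$ the privacy ratios are $1<4/3<3/2$. For $m=1$, the variable $X$ equals 1 with conditional probability $2/3$ and is 0 otherwise, so its variance is $2/9$. Both sides of (4.3) equal $1/4$. For $m=2$ the probability is $8/9$, the variance is $8/81$, and both sides equal $1/9$.

**Remark.** Here, as in [1], the theorem compares collections at the same observed count. It does not identify the worst collection for measures of privacy that also weigh how likely each count is; see [5, Appendix A]. In the table, the total variation distance is $5/27$ between the rows $m=1$ and $m=2$, but only $4/27$ between the rows $m=2$ and $m=3$.

## 5 K-randomization of single bits

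Now let each record be randomized $k$ times independently, and let $S$ count the set bits among all $kN$ reports. For $1\le m\le N$ the privacy ratio becomes

$$R_s^{(k)}(m)=\frac{P(S=s\mid D\text{ has }m-1\text{ set bits})}{P(S=s\mid D\text{ has }m\text{ set bits})}.$$

Section 5.2 of [1] states that the same choice of $D$ is extremal. The argument there treats a coefficient of the $k$-th power of a polynomial as a single product, although it is in general a sum of products. The statement is nevertheless correct, and follows by telescoping.

**Theorem 5.1.** *Let $0<q<1/2$, $k\ge1$ and $0\le s\le kN$. Then*

$$R_s^{(k)}(1)\le R_s^{(k)}(2)\le\dots\le R_s^{(k)}(N).$$

*The inequalities are all strict if $0<s<kN$, and are all equalities otherwise.*

*Proof.* Randomizing $k$ times a collection with $m$ set bits is the same as randomizing once a collection of $kN$ bits, of which $km$ are set. Write $\widetilde R_s$ for the ratio of Section 3 for collections of size $kN$. Clearing the $k$ copies of a record one at a time gives

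$$R_s^{(k)}(m)=\prod_{t=0}^{k-1}\widetilde R_s(km-t). \tag{5.1}$$

Every factor is positive. By Theorem 4.1, every factor is strictly increasing in $m$ if $0<s<kN$, and constant otherwise. $\square$
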